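# Ideal tests for convex hypotheses: significance, and the UMD constant

Claude

*Autonomous unpublished manuscript*

### Abstract

Bauwens proposed to test a composite hypothesis by a ratio of universal enumerable semimeasures. This ratio is studied for hypotheses on $n$-bit data that are compact, convex, downward closed, of full support and uniformly computable. After division by $O(n)$, it is shown to be a valid frequentist test for every distribution in the hypothesis, computable or not.

The ratio dominates the universal enumerable test of Martin-Löf and Levin. The main result determines by how much. Within factors polynomial in $n$, the largest quotient of the two tests equals the UMD (unconditional martingale differences) constant of the space normed by upper expectation over the hypothesis. With the same precision, this quotient is always at most $2^{n/2}$, and for some hypotheses at least $2^{n/3}$.

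For binary timeseries, it follows that the maximal non-additivity of on-line Kolmogorov complexity grows at the same rate as the logarithm of the UMD constant of iterated $\ell^1(\ell^\infty)$ spaces.

## Introduction

This paper compares two ways to test a composite hypothesis $H$ when computation time is unlimited, and shows that their difference is measured by a classical invariant of Banach spaces.

The first way goes back to Martin-Löf and Levin [14, 4]. Among the enumerable functions with expectation at most 1 under every member of $H$, there is a largest one within a constant factor, denoted $e_H$. The second way was proposed by Bauwens [2]. If $H$ contains a universal enumerable semimeasure $m_H$, one uses the ratio $d_H=m/m_H$, where $m$ is the unrestricted universal semimeasure. All influence tests in [2] are ratios of universal elements. No frequentist meaning for their significance is obtained there. Two questions therefore arise. Is $d_H$ a valid test, and is it the same test as $e_H$?

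Without computability constraints there is an exact duality. Every distribution is the product of a member of a convex, downward closed hypothesis and a test for that hypothesis. This is Lozanovskii's factorization [17], which also appears as entropy splitting [8] and as reverse information projection [10]. The equality of $d_H$ and $e_H$ would be its enumerable version.

The enumerable version is known to fail for on-line semimeasures. This is the content of Muchnik's paradox [18, 7, 1] and of the non-additivity of on-line complexity [2, 3]. Independently, Qiu [19] showed that the UMD constants of iterated $L_p(L_q)$ spaces grow exponentially. To my knowledge, these two subjects have not been connected, and no criterion was available for general hypotheses.

**Overview of results.** All hypotheses are computable corners (Definition 1.1), or products of these. In section 1 it is shown that $d_H$ has expectation $O(n)$ under every member of a corner $H$. For products, the bound also involves the mutual information of the generating mechanisms. For influence hypotheses, every test with such a guarantee is at most polynomially larger than the ratio test.

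Sections 2 and 3 prove the main result. Let $\beta(H)$ be the UMD constant of the norm $v\mapsto\max_{P\in H}\sum_zP(z)|v(z)|$. Then
$$n^{-2}\,\beta(H)\ \leqslant^*\ \max_z\frac{d_H(z)}{e_H(z)}\ \leqslant^*\ n^{4}\,\beta(H).$$

Section 4 applies this to parametric, extremal and causal hypotheses. The asymmetry constant asked for in [3] is shown to be a limit, a computable real, and a growth rate of UMD constants. Its numerical value is not determined.

**Definitions and notation.** Let $Z$ be the set of binary strings of length $n$, and let $N=2^n$. All objects are families indexed by $n$, and all algorithms receive $n$ as input. The notation $f\leqslant^*g$ means $f\leqslant cg$, where $c$ may depend on the family but not on $n$. Logarithms are binary.

A non-negative function is *enumerable* if it is the limit of a computable non-decreasing sequence of rational functions. The universal enumerable semimeasure on finite objects, given $n$, is denoted by $m$ [16]. For $a,b\in\mathbb R^Z$, let $\langle a,b\rangle=\sum_za(z)b(z)$. Absolute values and inequalities of vectors are coordinatewise.

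Martingales $f_0,\dots,f_T$ are defined on finite trees whose edges have positive probabilities. $E_t$ is conditional expectation at time $t$, and $\Delta f_t=f_t-f_{t-1}$. A martingale is *dyadic* if its tree is that of $T$ fair coin tosses. The *UMD constant* of a normed space is the least $\beta$ such that
$$E\Big\|\sum_t\varepsilon_t\Delta f_t\Big\|^2\leqslant\beta^2\,E\|f_T\|^2$$
for all martingales in the space with $f_0=0$ and all signs $\varepsilon_t$. Results used without proof are listed in the appendix.

## 1 Significance of ratio tests

This section defines the two tests, and shows that the ratio test controls the probability of a type I error.

### 1.1 Convex hypotheses and their tests

**Definition 1.1.**

- A *corner* is a compact convex set $A\subseteq[0,\infty)^Z$ that contains a strictly positive vector, and such that $0\leqslant a'\leqslant a\in A$ implies $a'\in A$.
- Its *polar* is $A^\circ=\{b\geqslant0:\langle a,b\rangle\leqslant1\text{ for all }a\in A\}$.
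- Its norm is $\|v\|_A=\min\{\lambda\geqslant0:|v|\in\lambda A\}$.
- $A$ is *computable* if $\|\cdot\|_A$ and $\|\cdot\|_{A^\circ}$ are computable, uniformly in $n$.
- A *convex hypothesis* is a corner $H$ consisting of semimeasures. A *test* for $H$ is a member of $H^\circ$.

The polar is a corner, $A^{\circ\circ}=A$, and $\|v\|_A=\max_{b\in A^\circ}\langle|v|,b\rangle$. Let $h(z)=\max_{a\in A}a(z)$. Then $\max_{b\in A^\circ}b(z)=1/h(z)$.

Every set of distributions whose supports cover $Z$ generates a convex hypothesis with the same tests. By Markov's inequality, rejecting when a test reaches $1/\alpha$ has significance $\alpha$ under each member.

A computable corner has a universal enumerable element. Run a program $p$, and accept its successive non-negative rational vectors as long as they are non-decreasing and are verified to have norm below 2. Let $a_p\in2A$ be the limit, with $a_p=0$ if nothing is accepted. Every enumerable member of $A$ has this form. Hence
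$$m_A=\tfrac12\sum_pm(p)\,a_p$$
is an enumerable member of $A$ that dominates all others. For a computable convex hypothesis, let
$$d_H=m/m_H,\qquad e_H=m_{H^\circ}.$$
Since $m_He_H$ is an enumerable semimeasure, $e_H\leqslant^*d_H$.

### 1.2 Validity

For programs $p_1,\dots,p_k$, let
$$I(p_1;\dots;p_k)=\log\frac{m(p_1,\dots,p_k)}{m(p_1)\cdots m(p_k)}.$$

**Theorem 1.2.** *Fix computable corners $A_1,\dots,A_k$, and let $d=m/(m_{A_1}\cdots m_{A_k})$. If the programs $p_i$ enumerate members $P_i\in A_i$, then*
$$\sum_zP_1(z)\cdots P_k(z)\,d(z)\ \leqslant^*\ n^k\,2^{I(p_1;\dots;p_k)},$$
*with a constant independent of the programs. In particular, for a computable convex hypothesis $H$,*
$$\max_{P\in H}\sum_zP(z)\,d_H(z)\leqslant^*n.$$

The proof follows the usual argument for conservation of information [15]. It is related to the comparison of randomness deficiency with two-part codes in [22].

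*Proof.* Consider one corner $A$. By convexity $h/N\in A$, so $2^{-n-c}h\leqslant m_A\leqslant h$ for a constant $c$. For each $z$ and each $j\in\{0,\dots,n+c\}$, enumerate
$$p\mapsto2^{j-2}\,m(p)\,a_p(z)/h(z),$$
and stop before its sum over $p$ exceeds 1. Let $\kappa(p|z)$ be the average over $j$ of the results.

For the $j$ with $2^{-j-1}<m_A(z)/h(z)\leqslant2^{-j}$, the full sum is at most $1/2$, so this enumeration is never stopped. Therefore
$$\frac{m(p)\,a_p(z)}{m_A(z)}\leqslant^*n\,\kappa(p|z).$$

Let $\kappa_i$ be obtained in this way from $A_i$. The function $\sum_zm(z)\prod_i\kappa_i(p_i|z)$ is an enumerable semimeasure on tuples of programs, so it is dominated by $m(p_1,\dots,p_k)$. Division by $\prod_im(p_i)$ gives the first claim.

For $k=1$ the information term vanishes. Every rational member of $H$ has a program, and these members are dense in $H$. This gives the second claim. $\square$

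### 1.3 Influence hypotheses

Let the data be a pair $(x,y)$ of $n$-bit timeseries. As in the proof of [2, Lemma 2.13], causal semimeasures are identified with the on-line semimeasures of [7]. The causal semimeasures of $x$ given $y$ generate the corner $C_n$ with norm
$$\|v\|_{C_n}=\sum_{x_1}\max_{y_1}\sum_{x_2}\max_{y_2}\cdots\sum_{x_n}\max_{y_n}|v(x,y)|.\tag{1}$$
Its universal element is $m(x|y\uparrow)$. Interchanging sums and maxima gives the norm of $C_n^\circ$. The universal element of $C_n^\circ$ is therefore the instantaneous causal semimeasure $m(y|x\uparrow^+)$. Other orders of the sums and maxima give corners with universal elements $m(x)$, $m(y)$ and $m(y|x\uparrow)$.

For products of these corners, the guarantee of Theorem 1.2 determines the ratio test.

**Proposition 1.3.** *Let $A$ be the corner of $m(x)$ or $m(x|y\uparrow)$. Let $B$ be the corner of $m(y)$, $m(y|x\uparrow)$ or $m(y|x\uparrow^+)$. Let $d'\geqslant0$ be any function such that*
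$$\sum_zP(z)Q(z)\,d'(z)\leqslant2^{I(p;q)}$$
*whenever $p$ enumerates $P\in A$ and $q$ enumerates $Q\in B$. Then $d'\leqslant^*n^{O(1)}\,m/(m_Am_B)$.*

*Proof.* Fix $z=(x,y)$. By the ordinary or on-line coding theorem, some program of length $-\log m_A(z)+O(\log n)$ computes each $x_i$ from the inputs that $A$ allows. The indicator of the set of pairs on which this program is correct is an enumerable $P\in A$ with $P(z)=1$. It has a program $p$ with $m_A(z)\leqslant^*n^{O(1)}m(p)$.

Choose $Q$ and $q$ similarly for $B$. Run against each other, the two programs generate $z$, so $m(p,q)\leqslant^*m(z)$. The claim follows from $d'(z)\leqslant2^{I(p;q)}$. $\square$

Up to interchanging $x$ and $y$, this covers tests (9), (10) and (11) of [2]. No computability of $d'$ is assumed.

## 2 Universal elements and stopped martingales

For a computable corner, let
$$\Gamma(A)=\max_z\frac{m(z)}{m_A(z)\,m_{A^\circ}(z)}.$$
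For a hypothesis, this is the maximum of $d_H/e_H$. Let $\beta(A)$ be the UMD constant of $(\mathbb R^Z,\|\cdot\|_{A^\circ})$.

**Theorem 2.1.** *For every computable corner $A$ on the $n$-bit strings,*
$$n^{-2}\,\beta(A)\leqslant^*\Gamma(A)\leqslant^*n^4\,\beta(A).$$

Both quantities are compared with a third one, $S(A)$. This section treats $\Gamma$, and the next section treats $\beta$.

### 2.1 Plans

**Definition 2.2.** A *plan* for $A$ consists of martingales $f_t\in A$ and $g_t\in A^\circ$ on a common tree, and a stopping time $\tau_z\in\{0,\dots,T,\infty\}$ for each $z\in Z$. Let $f_\tau$ be the vector with coordinates $f_{\tau_z}(z)$, taken to be zero where $\tau_z=\infty$. Define $g_\tau$ similarly. The *value* of the plan is the random variable $V=\langle f_\tau,g_\tau\rangle$. Let $S(A)$ be the supremum of $EV$ over all plans.

The points stopped at any one node contribute at most 1 to $V$. A large value therefore requires stopping different points at different times. A closely related constant is used in [19].

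**Lemma 2.3.** $1\leqslant S(A)=S(A^\circ)\leqslant\sqrt N$.

*Proof.* The definition is symmetric, and constant martingales supported on one point give the value 1. By optional stopping, $E[f_\tau(z)g_\tau(z)]$ is at most $h(z)g_0(z)$ and at most $f_0(z)/h(z)$. It is therefore at most $\sqrt{f_0(z)g_0(z)}$. Sum over $z$, and use Cauchy–Schwarz with $\langle f_0,g_0\rangle\leqslant1$. $\square$

In the rest of this section, $S=S(A)$.

### 2.2 On-line factorization

The next lemma factors a distribution while its points are being revealed. Using the value of a martingale problem as a potential is Burkholder's method [6]. It was applied to on-line learning in [9].

**Lemma 2.4.** *Suppose distinct points $z$ are presented one at a time, with weights $w(z)>0$ of total at most 1. There is a strategy that assigns numbers $a(z),b(z)\geqslant0$ when $z$ is presented, such that $a(z)b(z)\geqslant w(z)$ and at all times*
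$$\|a\|_A+\|b\|_{A^\circ}\leqslant2\sqrt S.$$
*Here $a$ and $b$ are zero on the points not yet presented.*

*Proof.* For $R\subseteq Z$ and $(f,g)\in A\times A^\circ$, let $U_R(f,g)$ be the supremum of $EV$ over plans that start at $(f,g)$ and stop only points of $R$. Then $0\leqslant U_R\leqslant S$. The function $U_R$ is concave, because two plans can be joined by an initial random step. Stopping a point $z\in R$ at time 0 shows that
$$U_R(f,g)\geqslant f(z)g(z)+U_{R\setminus\{z\}}(f,g).\tag{2}$$

Let $R$ be the set of points not yet presented, and define the potential
$$\Psi=\sup_{f\in A,\ g\in A^\circ}\Big[\langle a,g\rangle+\langle f,b\rangle+U_R(f,g)/\sqrt S\Big].$$
Initially $\Psi\leqslant\sqrt S$, and always $\Psi\geqslant\|a\|_A+\|b\|_{A^\circ}$. It suffices to answer a point $z$ of weight $w$ so that $\Psi$ increases by at most $w\sqrt S$.

For $(\xi,\eta)\in[0,h(z)]\times[0,1/h(z)]$, let $\phi(\xi,\eta)$ be the supremum of
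$$\langle a,g\rangle+\langle f,b\rangle+U_{R\setminus\{z\}}(f,g)/\sqrt S$$
over the pairs with $f(z)=\xi$ and $g(z)=\eta$. This function is concave. By (2) and the inequality of arithmetic and geometric means,
$$\phi(\xi,\eta)\leqslant\Psi-\xi\eta/\sqrt S\leqslant\Psi+w\sqrt S-2\sqrt{w\xi\eta}.$$
The last expression is convex on the whole quadrant $\xi,\eta\geqslant0$. By the sandwich theorem, some affine function $c-b_0\xi-a_0\eta$ lies above $\phi$ on the rectangle and below this expression on the quadrant.

Evaluation at the origin gives $c\leqslant\Psi+w\sqrt S$. Going to infinity along rays gives $b_0\xi+a_0\eta\geqslant2\sqrt{w\xi\eta}$ on the quadrant. Hence $a_0,b_0>0$, and the choice $(\xi,\eta)=(a_0,b_0)$ gives $a_0b_0\geqslant w$.

Set $a(z)=a_0$ and $b(z)=b_0$. The new potential is $\sup(\phi+b_0\xi+a_0\eta)\leqslant c$. $\square$

**Proposition 2.5.** *For every computable corner, $\Gamma(A)\leqslant^*n^4S(A)$.*

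*Proof.* Choose $c$ with $m>2^{-n-c}$ on $Z$. Let $k\leqslant n+c$, and let $s\leqslant N$ be a power of two. A *$(k,s)$-table* is a strategy with non-negative rational answers, for sequences of at most $2^k$ distinct points, that ensures
$$\|a\|_A<1,\qquad\|b\|_{A^\circ}<1,\qquad a(z)b(z)\geqslant\frac{2^{-k}}{8s}\ \text{ for all presented }z.$$
A table is a finite object, and being a table is semidecidable.

If $s\leqslant S<2s$, tables exist for all $k$. Indeed, apply Lemma 2.4 with weights $2^{-k}$, divide the answers by $\sqrt{8s}>2\sqrt S$, and round them slightly upward.

For each pair $(k,s)$, search for a table. If one is found, present to it the points with $m(z)>2^{-k}$ as they are enumerated. There are fewer than $2^k$ such points. This defines enumerable members of $A$ and $A^\circ$, which are zero if the search does not end. Their averages over the $O(n^2)$ pairs are dominated by $m_A$ and $m_{A^\circ}$.

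Let $s$ be any value for which all tables exist. Given $z$, the least $k$ with $m(z)>2^{-k}$ satisfies $2^{-k}\geqslant m(z)/2$. Hence
$$m(z)\leqslant^*n^4s\;m_A(z)\,m_{A^\circ}(z).\tag{3}$$
The choice $s\leqslant S<2s$ finishes the proof. $\square$

### 2.3 From a plan to an enumerable semimeasure

**Proposition 2.6.** *For every computable corner, $S(A)\leqslant^*n\,\Gamma(A)$.*

*Proof, first part: a plan of bounded value.* Take a plan with $EV\geqslant2S/3$. On each path, cancel all stops after the first node where the accumulated value exceeds $3S$. Such a node is reached with probability at most $1/3$. Conditionally on that node, the cancelled value has expectation at most $S$. The new plan therefore satisfies
$$EV\geqslant S/3,\qquad V\leqslant3S+1\leqslant4S.$$

Call a plan *$s$-good* if its probabilities and vectors are rational, and
$$\|f_T\|_A<1,\qquad\|g_T\|_{A^\circ}<1,\qquad V<8s\ \text{ on all paths},\qquad EV>s/4.$$
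This property is semidecidable. If $s\leqslant S<2s$, an $s$-good plan exists. To obtain it, slightly shrink the terminal vectors of the plan above, approximate these vectors and the probabilities by rationals, and recompute the martingales.

*Proof, second part: a walk in the tree.* For each power of two $s\leqslant N$, a semimeasure $P_s$ is enumerated as follows. Start with $P_s=0$ and two auxiliary vectors $\hat a=\hat b=0$. Search for an $s$-good plan, and go to its root. At a node $\nu$, with martingale values $f_\nu,g_\nu$, do the following.

1. For every $z$ stopped at $\nu$, set $P_s(z)=f_\nu(z)g_\nu(z)/(8s)$.
2. Wait until, for all these $z$, the current approximations of $m_A(z)$ and $m_{A^\circ}(z)$ have product at least $16f_\nu(z)g_\nu(z)/s^2$. Record these approximations as $\hat a(z)$ and $\hat b(z)$.
3. Unless $\nu$ is a leaf, move to a child $\nu'$ that maximizes
$$\Phi(\nu')=\langle\hat a,g_{\nu'}\rangle+\langle f_{\nu'},\hat b\rangle+\frac8s\,W(\nu').$$
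Here $W(\nu')$ is the conditional expectation of the value collected at $\nu'$ and below.

The walk follows a single path, and $V<8s$. Hence $P_s$ is a semimeasure. Averaging over $s$ shows that $P_s\leqslant^*n\,m$.

Let $s\leqslant S<2s$, and suppose that every wait ends. On arrival at the root, $\Phi=(8/s)EV>2$. Each point recorded in step 2 satisfies
$$\hat a(z)g_\nu(z)+f_\nu(z)\hat b(z)\geqslant2\sqrt{\hat a(z)\hat b(z)f_\nu(z)g_\nu(z)}\geqslant\frac8s\,f_\nu(z)g_\nu(z).$$
So recording these points and removing their contribution from $W$ does not decrease $\Phi$. By the martingale property, the resulting number is the weighted average of $\Phi$ over the children. Step 3 therefore does not decrease it either.

After the leaf is processed, $\langle\hat a,g_\nu\rangle+\langle f_\nu,\hat b\rangle>2$. This is impossible, since $\hat a\leqslant m_A\in A$ and $\hat b\leqslant m_{A^\circ}\in A^\circ$.

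Some wait is therefore infinite. Since $Z$ is finite and the approximations are monotone, one point $z$ at that node never reaches its threshold. For this point $P_s(z)>0$, and
$$m_A(z)\,m_{A^\circ}(z)\leqslant\frac{16f_\nu(z)g_\nu(z)}{s^2}=\frac{128\,P_s(z)}s\leqslant^*\frac{n\,m(z)}S.\qquad\square$$

## 3 Stopped martingales and the UMD constant

No computability is needed in this section. Let
$$\Lambda(A)=\sup E\sum_z\max_tf_t(z)g_t(z),$$
where the supremum is over pairs of dyadic martingales $f_t\in A$ and $g_t\in A^\circ$.

**Proposition 3.1.** *For every corner on the $n$-bit strings,*
$$S(A)\leqslant\beta(A)\leqslant2^{16}\Lambda(A),\qquad\Lambda(A)\leqslant1+2nS(A).$$

Together with Propositions 2.5 and 2.6, this proves Theorem 2.1.

The connection between the UMD property of a lattice and maximal functions is due to Bourgain and Rubio de Francia, see [20]. A proof is given because linear dependence on the constants is needed here. The first inequality is Bourgain's version of Stein's inequality [5], used as in [19]. The second uses stopping times as in Lacey's sparse domination [13].

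### 3.1 Two lemmas on stopping times

Let $u,v$ be non-negative real dyadic martingales. Set $\sigma_0=0$. Let $\sigma_{i+1}$ be the first $t>\sigma_i$ with $u_t>4u_{\sigma_i}$ or $v_t>4v_{\sigma_i}$, and let it be $\infty$ if there is none. Terms with $\sigma_i=\infty$ are omitted below.

**Lemma 3.2.** *For $\sigma_i\leqslant t\leqslant\min(\sigma_{i+1},T)$, one has $u_t\leqslant8u_{\sigma_i}$ and $v_t\leqslant8v_{\sigma_i}$. Moreover,*
$$E\sum_iu_{\sigma_i}v_{\sigma_i}\leqslant2E\max_tu_tv_t.$$

*Proof.* A non-negative dyadic martingale at most doubles in one step, which gives the first claim. By the maximal inequality, given the node at time $\sigma_i$, the event $\sigma_{i+1}=\infty$ has probability at least $1/2$. Hence
$$E[u_{\sigma_i}v_{\sigma_i}]\leqslant2E\big[u_{\sigma_i}v_{\sigma_i}\mathbf 1\{\sigma_i<\infty=\sigma_{i+1}\}\big].$$
These events are disjoint for different $i$. $\square$

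**Lemma 3.3.** *Let $F,G$ be dyadic martingales in $[0,\infty)^Z$. Let $u_t=E_t\|F_T\|_A$ and $v_t=E_t\|G_T\|_{A^\circ}$. Then*
$$E\sum_z\max_tF_t(z)G_t(z)\leqslant128\,\Lambda(A)\,E\max_tu_tv_t.$$

*Proof.* By convexity, $\|F_t\|_A\leqslant u_t$ and $\|G_t\|_{A^\circ}\leqslant v_t$. Bound each maximum by the sum of the maxima over the intervals from $\sigma_i$ to $\min(\sigma_{i+1},T)$.

Condition on the node at time $\sigma_i$. If $u_{\sigma_i}v_{\sigma_i}=0$, the interval contributes nothing. Otherwise $F/(8u_{\sigma_i})$ and $G/(8v_{\sigma_i})$, stopped at $\sigma_{i+1}$, are dyadic martingales in $A$ and $A^\circ$. The interval then contributes at most $64\Lambda(A)u_{\sigma_i}v_{\sigma_i}$ in conditional expectation. Apply Lemma 3.2. $\square$

### 3.2 Comparison of the constants

*Proof of Proposition 3.1.* Both $S$ and $\Lambda$ are symmetric in $A$ and $A^\circ$. It therefore suffices to treat the UMD constant $\beta$ of $\|\cdot\|_A$.

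**First inequality.** Given a plan, let $\phi_t(z)=f_T(z)\mathbf 1\{\tau_z=t\}$. Take new independent uniform signs $r_0,\dots,r_T$, and let $Y=\sum_tr_t\phi_t$. Since $|Y|\leqslant f_T$, one has $\|Y\|_A\leqslant1$.

Reveal first $r_0$, then the node at time 1, then $r_1$, and so on. The conditional expectations of $Y$ form a martingale that starts at zero. Revealing $r_t$ produces the difference $r_tE_t\phi_t$, whose coordinate at $z$ is $r_tf_t(z)\mathbf 1\{\tau_z=t\}$.

Let $Y'$ be the sum of these differences, so that $|Y'|=f_\tau$. It is the average of two sign transforms of the martingale, hence $E\|Y'\|_A^2\leqslant\beta^2$. By optional stopping,
$$EV=E\langle f_\tau,g_T\rangle\leqslant E\|Y'\|_A\leqslant\beta.$$

**Second inequality.** By Maurey's reduction, dyadic martingales suffice. Let $f,g$ be dyadic martingales in $\mathbb R^Z$ with $f_0=0$, $E\|f_T\|_A^2\leqslant1$ and $E\|g_T\|_{A^\circ}^2\leqslant1$. By duality, it suffices to bound
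$$E\Big\langle\sum_t\varepsilon_t\Delta f_t,\ g_T\Big\rangle=\sum_t\varepsilon_tE\langle\Delta f_t,\Delta g_t\rangle\leqslant\sum_zE\sum_t|\Delta f_t(z)\,\Delta g_t(z)|.\tag{4}$$

Let $F_t=E_t|f_T|$ and $G_t=E_t|g_T|$, so that $|f_t|\leqslant F_t$ and $|g_t|\leqslant G_t$. Fix $z$, and use the stopping times of Lemma 3.2 for $F(z)$ and $G(z)$. By orthogonality of martingale differences, given the node at time $\sigma_i$, the sum of $\Delta f_t(z)^2$ over $\sigma_i<t\leqslant\min(\sigma_{i+1},T)$ has expectation at most $64F_{\sigma_i}(z)^2$. The same holds for $g$ and $G$. Cauchy–Schwarz and Lemma 3.2 give
$$E\sum_t|\Delta f_t(z)\,\Delta g_t(z)|\leqslant64\,E\sum_iF_{\sigma_i}(z)G_{\sigma_i}(z)\leqslant128\,E\max_tF_t(z)G_t(z).$$

By Lemma 3.3, the right side of (4) is at most $2^{14}\Lambda(A)\,E\max_tu_tv_t$. By Cauchy–Schwarz and Doob's $L^2$ inequality, the last expectation is at most 4.

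**Third inequality.** If $f_t\in A$ and $g_t\in A^\circ$, then $M_z=\max_tf_t(z)g_t(z)\leqslant1$. Thus
$$M_z\leqslant2^{-n}+2\sum_{k=1}^n2^{-k}\mathbf 1\{M_z>2^{-k}\}.$$
For fixed $k$, stop each $z$ when $f_t(z)g_t(z)$ first exceeds $2^{-k}$. This plan shows that $E\sum_z2^{-k}\mathbf 1\{M_z>2^{-k}\}\leqslant S(A)$. Summing gives the claim. $\square$

The UMD constant is preserved by all linear isometries, including those that do not respect the sample points. By Theorem 2.1, the same holds for $\Gamma$ within polynomial factors.

## 4 Parametric, extremal and causal hypotheses

The comparison of the two tests is now a question about finite martingales. This section treats three cases.

### 4.1 Parametric hypotheses

**Proposition 4.1.** *Let the corner $A'$ be generated by $M$ vectors, and let $A$ be a corner with $A'\subseteq A\subseteq cA'$. Then $S(A)\leqslant c(1+\ln M)$.*

*Proof.* Let $P_1,\dots,P_M$ be the generators. At each leaf of a plan, choose a probability vector $\lambda_T$ with $f_T\leqslant c\sum_i\lambda_T(i)P_i$. Let $\lambda_t=E_t\lambda_T$ and $\lambda^*(i)=\max_t\lambda_t(i)$. Then $f_\tau\leqslant c\sum_i\lambda^*(i)P_i$, and
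$$EV=E\langle f_\tau,g_T\rangle\leqslant c\sum_iE\lambda^*(i).$$
Integrating the maximal inequality gives $E\lambda^*(i)\leqslant\lambda_0(i)\,(1-\ln\lambda_0(i))$. The sum of these bounds is at most $1+\ln M$. $\square$

So $d_H$ and $e_H$ agree within polynomial factors whenever a computable $H$ is generated, within a constant factor, by $2^{n^{O(1)}}$ distributions. An example is the Bernoulli family, with its parameter rounded to multiples of $1/(2n)$. By symmetry, the same conclusion holds if $H^\circ$ is generated by that many tests.

### 4.2 Extremal hypotheses

The lower bound in [3] gives a hypothesis with $\log\Gamma$ at least about $0.292$ per bit of data. A larger rate is obtained from a random labelling of a tree, as used for tree codes [21].

**Theorem 4.2.** *Every computable convex hypothesis on the $n$-bit strings satisfies $\log\Gamma(H)\leqslant n/2+O(\log n)$. There is one with $\log\Gamma(H)\geqslant n/3-O(\log n)$.*

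*Proof.* The upper bound follows from Lemma 2.3 and Proposition 2.5.

Let $k=2^{\lfloor n/3\rfloor}$, and regard $\{1,\dots,k\}^3$ as a subset of $Z$. For every binary string $u$ shorter than $k$ and every $j\in\{1,\dots,k\}$, choose an independent uniform label $\ell(u,j)\in\{1,\dots,k\}$. For $\omega\in\{0,1\}^k$, let $f^\omega$ be the indicator of
$$\{(t,\ j,\ \ell(\omega_1\dots\omega_{t-1},j)):\ 1\leqslant t,j\leqslant k,\ \omega_t=0\}.$$
Define $g^\omega$ in the same way with the condition $\omega_t=1$.

Consider $\langle f^\omega,g^{\omega'}\rangle$. It is zero if $\omega=\omega'$. Otherwise, positions before the first difference contribute nothing, and the first difference contributes at most $k$. The later positions contribute at most the number $X$ of label coincidences there.

These are at most $k^2$ independent events of probability $1/k$. Hence $E2^X\leqslant\exp(k)$, and
$$\Pr[X>4k]\leqslant\exp(k)/16^k<4^{-k}.$$
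There are $4^k$ pairs. So for some labelling, $\langle f^\omega,g^{\omega'}\rangle\leqslant5k$ for all pairs. Such a labelling can be found by search.

Let $A$ be the corner generated by the vectors $f^\omega$ and the unit vectors. It is computable, and $g^\omega/(5k)\in A^\circ$. Reveal a uniform $\omega$ bit by bit, and take the martingales with terminal values $f^\omega$ and $g^\omega/(5k)$. Stop the points with first coordinate $t$ at time $t-1$.

At each such time, exactly $k$ of the stopped points have $f=1/2$ and $g=1/(10k)$. Hence $S(A)\geqslant k/20$. The corner $H=A/k^2$ consists of semimeasures, and $S(H)=S(A)$. Apply Proposition 2.6. $\square$

By Proposition 3.1, the construction also gives $N$-dimensional Banach lattices with UMD constant $\Omega(N^{1/3})$.

### 4.3 Causal semimeasures

The norm (1) is that of the $n$-fold iterated space $\ell^1_2(\ell^\infty_2(\ell^1_2(\cdots)))$. The hypothesis $2^{-n}C_n$ says that each $y_i$ is a fair coin toss given the past and $x_i$, while the mechanism for $x$ is arbitrary.

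**Theorem 4.3.** *There is a computable real $\gamma$ such that, for $n$-bit timeseries,*
$$\max_{x,y}\ \log\frac{m(x,y)}{m(x|y\uparrow)\,m(y|x\uparrow^+)}=\gamma n+O(\log n),$$
*and the UMD constants of the norm (1) and of its dual are $2^{\gamma n+O(\log n)}$.*

*Proof.* The maximum is $\log\Gamma(C_n)$. Write $S_n=S(C_n)$ and $\Lambda_n=\Lambda(C_n)$. By sections 2 and 3, the numbers $\Gamma(C_n)$, $S_n$, $\Lambda_n$ and the two UMD constants agree within polynomial factors.

Split a point of $C_{k+l}$ as $(z,z')$, where $z$ consists of the first $k$ rounds. The norm of $v$ is the $C_k$-norm of $z\mapsto\|v(z,\cdot)\|_{C_l}$. The same holds for the polars.

First, $S_{k+l}\geqslant S_kS_l$, as for the constant in [19]. Run a plan $(f,g)$ for $C_k$. Whenever it stops a point $z$, pause it and run a fresh copy $(f^z,g^z)$ of a plan for $C_l$. Stop $(z,z')$ when this copy stops $z'$. The vectors $f(z)f^z(z')$ and $g(z)g^z(z')$ lie in $C_{k+l}$ and its polar. They are martingales, since only one factor moves at each step. The expected values multiply.

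Second, $\Lambda_{k+l}\leqslant128\Lambda_k\Lambda_l$. Given dyadic martingales in $C_{k+l}$ and its polar, apply Lemma 3.3 for $C_l$ to each fixed $z$. The resulting vectors $u_t$ and $v_t$ are dyadic martingales in $C_k$ and $C_k^\circ$. Summing over $z$ gives the inequality.

By Fekete's lemma, $\frac1n\log S_n$ converges to its supremum, and $\frac1n\log(128\Lambda_n)$ converges to its infimum. The two limits are equal, and are called $\gamma$. Then
$$\log S_n\leqslant\gamma n\leqslant\log(128\Lambda_n)\leqslant\log S_n+O(\log n),$$
which gives both estimates.

To compute $\gamma$, search for a power of two $s\leqslant4^n$ for which $C_n$ has an $s$-good plan and all the $(k,s)$-tables of Proposition 2.5. The search ends, because the value with $s\leqslant S_n<2s$ qualifies. Any $s$ found satisfies $s/4<S_n\leqslant^*n^5s$, by (3) and Proposition 2.6. So $\frac1n\log s$ approximates $\gamma$ within $O(\frac{\log n}n)$. $\square$

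By the coding theorems, $\gamma/2$ is the limit superior of $(C_{\rm odd}+C_{\rm ev}-C)(w)/|w|$ studied in [3]. Results can now be moved in both directions.

In one direction, the lower bound $\gamma\geqslant\log\frac32$ of [3] needs only one fair coin $c$. Take the terminal values $f(x,y)=\mathbf 1\{x=c\}$ and $g(x,y)=\mathbf 1\{y=c\}$. Stop the two points with $x\neq y$ before the toss, and the other two after it. The value is $\frac14+\frac14+1$.

In the other direction, [3, Theorem 3] says that $\gamma<1$. The UMD constant of the $4^n$-dimensional space (1) is therefore $O((2-\varepsilon)^n)$ for some $\varepsilon>0$. This is exponentially smaller than the square root of its dimension.

**Question 4.4.** *What is the numerical value of $\gamma$? Where between $1/3$ and $1/2$ is the optimal rate in Theorem 4.2?*

## 5 Conclusion

For computable convex hypotheses on $n$-bit data, the ratio of universal semimeasures has a frequentist significance after division by $O(n)$. It dominates every enumerable test. Its largest advantage over the universal enumerable test is the UMD constant of the hypothesis, within polynomial factors that have not been optimized.

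The two ideal tests therefore agree with this precision on hypotheses with $2^{n^{O(1)}}$ generators, and can differ exponentially in general. The non-additivity of on-line complexity is the case of the iterated $\ell^1(\ell^\infty)$ norm.

## Results used without proof

**Coding theorems** [16, 7]. For data of length $O(n)$, the length of a shortest program for $z$ is $-\log m(z)+O(\log n)$. The length of a shortest program that computes each $x_i$ from $y_1\dots y_{i-1}$ is $-\log m(x|y\uparrow)+O(\log n)$. The same holds with $\uparrow^+$ when $y_i$ is also given.

**Sandwich theorem** [12, Section 31]. Let $\phi$ be concave and $\psi$ be convex, each finite on a convex subset of $\mathbb R^d$. Suppose the interiors of these sets meet, and $\phi\leqslant\psi$ on their intersection. Then some affine function lies above $\phi$ on the first set and below $\psi$ on the second.

**Doob's inequalities** [11, Chapter 3]. A non-negative martingale satisfies $\Pr[\max_tu_t\geqslant\lambda]\leqslant u_0/\lambda$ for $\lambda>0$, and $E\max_tu_t^2\leqslant4Eu_T^2$.

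**Maurey's reduction** [11, Section 4.2]. The UMD constant is unchanged if its definition is restricted to dyadic martingales.
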